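# DECONVOLVING A DENSITY ACROSS SPECTRAL GAPS BY NONNEGATIVITY ALONE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deconvolution when the characteristic function (CF) of the error may vanish on whole intervals, so that the model is not identified over all densities. We propose a constrained estimator and a finite-sample confidence set that use no information on the tails of the target density. Whatever the error, the set shrinks at a polynomial rate at each frequency if the target has an exponential moment. We find the optimal exponent for confidence sets when the target is positive and continuous with exponential tails, the error has polynomial tails, and the zeros form a locally finite union of points and intervals. This exponent is a version of harmonic measure in which nonnegativity appears as a ridge inequality. For one symmetric pair of gaps, not knowing the tails is equivalent to repeating the gap at all its odd harmonics. We derive rates for the density over Sobolev balls, including a bound that holds for every error and has the exact constant for band-limited errors.

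## 1. INTRODUCTION

Consider an i.i.d. sample $y_1,\dots,y_n$ from the model

$$Y=X+\varepsilon ,$$

where $X$ and $\varepsilon$ are independent scalar variables. The error has a known density $g$ with CF $\Psi$. The object of interest is the density $f$ of $X$, and $h=g*f$ is the density of $Y$.

Carrasco and Florens (2011) observed that $f$ can be identified although the convolution operator is not injective, because $f$ is a density. They proposed an estimator that imposes this constraint. Their Assumption 3′ requires the zeros of $\Psi$ to be isolated, so that continuity supplies the missing values of the CF $\phi_f$ of $X$. This paper asks how much the constraint recovers when that assumption is removed.

Call a maximal open interval on which $\Psi$ vanishes a *gap*. The data carry no direct information about $\phi_f$ in a gap, and continuity does not help. The usual remedy is to assume a bound on the tails of $f$. We show that this knowledge is not needed, even for inference, and we determine what its absence costs.

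Our confidence set covers the truth for all $f$, all $g$, and all $n$. Its size depends on the true density. Suppose that $f$ is positive and continuous, with $\ln f(x)\sim-\lambda|x|$. We obtain the following results.

1. Let the zeros of $\Psi$ form a locally finite union of points and intervals. At a frequency $t$ in a gap, the expected squared diameter of the set is at most $n^{-\omega_+(t)+o(1)}$. The exponent $\omega_+(t)\in(0,1)$ solves the extremal problem (2.3). If the error has polynomial tails, no valid confidence set has a better exponent (Theorem 1).

2. Suppose in addition that the gaps lie in a bounded set, the error is ordinary smooth of order $\nu$ beyond them, and $f$ lies inside a Sobolev ball of order $\beta$. Then the mean integrated square error (MISE) and the expected squared $L^2$ diameter are at most $n^{-\min\{\kappa,\,2\beta/(2\beta+2\nu+1)\}+o(1)}$, where $\kappa=\inf\omega_+$. The exponent is optimal for confidence sets when $\kappa$ is the smaller term (Theorem 2).

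3. For every error, the $L^2$ diameter over a Sobolev ball is at most an explicit multiple of $(\ln\ln n)^{-\beta}$. The constant is optimal when $\Psi$ has compact support (Theorem 3).

A known tail bound would replace $\omega_+$ by ordinary harmonic measure. We prove that $\omega_+$ is strictly smaller whenever the gaps lie in a bounded set, and we compute it for one pair of gaps.

We now turn to earlier work. The classical rates for nonvanishing $\Psi$ are due to Fan (1991, 1993). Devroye (1989) proved consistency when $\Psi\neq0$ almost everywhere. Hall and Meister (2007), Belomestny and Goldenshluger (2021), and Goldenshluger and Kim (2021) obtained rates for isolated zeros. Meister (2007) allows gaps and assumes that $f$ has compact support. Evdokimov and White (2012) and Gaillac and Gautier (2021) obtain identification from analyticity or quasi-analyticity.

That an analytic CF is determined among all CFs by its values near zero goes back to Marcinkiewicz, and the stability of this statement was studied by Sapogov. The general uniqueness question is Krein's; see Mitkovski and Poltoratski (2015). Our identification result belongs to that theory, and our contribution is the rates.

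Several ideas are borrowed. Confidence sets made of all constrained solutions that fit the data appear in Stark (1992) and Ignatiadis and Wager (2022). Kato, Sasaki, and Ura (2021) give bands that are robust to identification failure with repeated measurements. Cai and Low (2004) relate the size of a confidence interval to a modulus of continuity. Donoho, Johnstone, Hoch, and Stern (1992) show that nonnegativity restores missing frequencies of sparse signals, whereas our densities may be positive everywhere. The role of harmonic measure in analytic continuation is classical (see Trefethen, 2020). The closest mathematical precedent is Bergweiler and Eremenko (2015), who characterize the limiting zero distributions of polynomials with positive coefficients by a ridge inequality.

Section 2 describes the method. Section 3 treats identification and rates. Section 4 evaluates the exponent, and Section 5 concludes. Appendix A lists the published results we use, and Appendix B contains the proofs.

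## 2. METHOD

### 2.1. Intuition and Overview

Write $\phi_u(t)=\int e^{itx}u(x)\,dx$. Since $\Psi(0)=1$, we can fix $a_0>0$ such that $\Psi\ne0$ on $[-a_0,a_0]$.

Let $f+u$ be another density that fits the data. Then $u\ge-f$, so the negative part of $u$ has tails no heavier than those of $f$. Moreover, $\phi_u$ is small near zero, so local averages of $u$ are small. The positive part of $u$ must therefore have light tails as well, up to a small remainder. This makes $\phi_u$ almost analytic, and its smallness spreads into the gaps.

The argument tests $u$ against nonnegative functions. The Laplace transform of a nonnegative function on a half-line satisfies $|P(t+iy)|\le |P(iy)|$, which is known as the ridge property (Lukacs, 1970). We show that, on the scale of powers of $n$, this inequality describes exactly what such test functions can achieve.

### 2.2. Estimator and Confidence Set

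Let $\mathcal D$ be the set of all densities. For $\beta,B>0$, let

$$\mathcal D_\beta=\{f\in\mathcal D:\|f\|_\beta\le B\},\qquad \|f\|_\beta^2=\frac1{2\pi}\int(1+t^2)^\beta|\phi_f(t)|^2dt .$$

The parameter space $\mathcal F$ is either $\mathcal D$ or $\mathcal D_\beta$. In the second case, rates are stated at a true density with $\|f\|_\beta<B$. The norm of $L^2(\mathbb R)$ is $\|\cdot\|$.

Let $\mu$ be the probability measure with density proportional to $(1+|t|)^{-1}\ln^{-2}(e+|t|)$, and let $\|\cdot\|_\mu$ be the norm of $L^2(\mu)$. With $\hat\phi_Y$ the empirical CF and $\alpha\in(0,1/2)$, define

$$d_n(f')=\|\Psi\phi_{f'}-\hat\phi_Y\|_\mu,\qquad \mathcal C_n=\{f'\in\mathcal F:\ d_n(f')^2\le 1/(\alpha n)\}. \tag{2.1}$$

The estimator $\hat f$ is any measurable choice in $\mathcal F$ with $d_n(\hat f)\le\inf_{\mathcal F}d_n+n^{-1/2}$. The confidence set for $\phi_f(t)$ is $\mathcal C_n(t)=\{\phi_{f'}(t):f'\in\mathcal C_n\}$.

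Since $\mathrm E\,d_n(f)^2\le1/n$, Markov's inequality gives

$$P_f(f\in\mathcal C_n)\ge1-\alpha\quad\text{for all } f\in\mathcal F\text{ and all } n. \tag{2.2}$$

We call a confidence set *honest* if it has this coverage for its target. Neither $\hat f$ nor $\mathcal C_n$ requires locating the zeros or bounding the tails.

### 2.3. Assumptions and the Exponent

Each result below states which of the following assumptions it uses.

**Assumption 1.** The boundary of $\{t:\Psi(t)=0\}$ has no finite accumulation point.

**Assumption 2.** For some $k>1$, $(1+|y|)^kP(|\varepsilon-y|\le1)$ is bounded and bounded away from zero.

Assumption 2 enters only the lower bounds. Some heaviness of the error tails is unavoidable, because an error with an exponential moment has no gap.

**Assumption 3.** There are $\nu\ge0$ and $T_0\ge2$ with the following property. For every $\theta>0$ there is $c>0$ such that, for all $|s|\ge T_0$, the set $\{t\in[s-1,s+1]:|\Psi(t)|<c|t|^{-\nu}\}$ has measure at most $\theta$.

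**Assumption 4.** $0<\lambda<\infty$, and $\mathrm E\,e^{\lambda'|X|}<\infty$ for all $\lambda'<\lambda$.

**Assumption 5.** $0\le\lambda<\infty$, $f$ is positive and continuous, and $\liminf_{|x|\to\infty}|x|^{-1}\ln f(x)\ge-\lambda$.

The last two assumptions describe the true density. They do not restrict $\mathcal F$. Both hold, with the same $\lambda$, for logistic and Laplace densities.

**Example 1 (Isolated zeros).** The uniform, triangular, and Epanechnikov errors satisfy Assumptions 1 and 3 and have no gap.

**Example 2 (Band-limited error).** The CF $\Psi(t)=(1-|t|/a)_+$, which describes diffraction through a slit, satisfies Assumptions 1 and 2. The gaps are $\pm(a,\infty)$.

**Example 3 (One missing band).** For $0<a<b$, let

$$\Psi(t)=(1-|t|/a)_+e^{-t^2}+\epsilon\,(|t|-b)_+(1+|t|)^{-3}.$$

The first term is the CF of a density of exact order $(1+y^2)^{-1}$. The inverse transform of the second is $O(\epsilon(1+y^2)^{-1})$. For small $\epsilon>0$, $\Psi$ is therefore a CF. It satisfies Assumptions 1 to 3, and the gaps are $\pm(a,b)$.

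Let $S$ be the closure of $\{\Psi\ne0\}$, and let $U=\mathbb R\setminus S$ be the union of the gaps. Let $\mathcal R$ be the class of subharmonic functions $w$ on $\mathbb C\setminus S$ such that

(i) $w\le1$;

(ii) $w(t+iy)\le0$ for $|y|>\lambda$;

(iii) $w(t+iy)\le w(iy)$ for all real $t$ and all $y\ne0$.

The *ridge harmonic measure* of $S$ is

$$\omega_+(z)=\sup_{w\in\mathcal R}w(z)\quad(z\notin S),\qquad \omega_+=1\ \text{ on }S. \tag{2.3}$$

Without (iii), this would be the harmonic measure $\omega(z)$. That is the probability that planar Brownian motion started at $z$ hits $S$ before leaving the strip $|\mathrm{Im}\,z|<\lambda$.

## 3. IDENTIFICATION AND ASYMPTOTIC PROPERTIES

### 3.1. Identification

We say that $f$ is *identified* if no other density $f'$ satisfies $g*f'=g*f$. The next result is essentially classical. It shows where the problem of rates begins.

**PROPOSITION 1.**

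*(a) If $\int_1^\infty x^{-2}\ln P(X>x)\,dx=-\infty$, or the same holds for $-X$, then $f$ is identified for every error.*

*(b) Suppose that $\Psi$ has a gap. Let $f$ be positive, continuous, and monotone in each tail, with a finite moment of some positive order. Then $f$ is identified if and only if $\int(1+x^2)^{-1}\ln f(x)\,dx=-\infty$.*

### 3.2. Rate at a Missing Frequency

**THEOREM 1.** *Let Assumption 1 hold, and let $\mathcal F$ be $\mathcal D$ or $\mathcal D_\beta$.*

*(a) Under Assumption 4, for every real $t$,*

$$\mathrm E\,|\phi_{\hat f}(t)-\phi_f(t)|^2+\mathrm E\,\mathrm{diam}^2\,\mathcal C_n(t)\le n^{-\omega_+(t)+o(1)} .$$

*(b) Under Assumptions 2 and 5, for $t\in U$, every sequence of honest confidence sets $\tilde{\mathcal C}_n$ for $\phi_f(t)$ satisfies*

$$\mathrm E\,\mathrm{diam}^2\,\tilde{\mathcal C}_n\ge n^{-\omega_+(t)-o(1)} .$$

*Without Assumption 2, this holds with $2\omega_+(t)$ in place of $\omega_+(t)$.*

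Both bounds hold at the given $f$, and not merely at a least favorable density. When $\lambda=0$, we have $\omega_+=0$ on $U$. Part (b) then rules out every polynomial rate, even for identified densities.

The theorem rests on a deterministic statement about CFs. Let

$$\mathcal U(\delta)=\Big\{u\in L^1:\ u\ge-f,\ \int u=0,\ \|\Psi\phi_u\|_\mu\le\delta\Big\}.$$

Under Assumptions 1, 4, and 5, Lemmas 3 and 4 in Appendix B show that, for $t\in U$,

$$\sup_{u\in\mathcal U(\delta)}|\phi_u(t)|=\delta^{\,\omega_+(t)+o(1)}\qquad(\delta\to0). \tag{3.1}$$

This is a sharp two-constants theorem in which only one of the two CFs being compared is assumed analytic.

**COROLLARY 1.** *Let the error be arbitrary and fix $t$. If $X$ has an exponential moment, the left side in Theorem 1(a) is $O(n^{-c})$ for some $c>0$. If $X$ has all exponential moments, it is at most $n^{-1+o(1)}$.*

### 3.3. Rate for the Density

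In this subsection $\mathcal F=\mathcal D_\beta$, diameters are measured in $L^2(\mathbb R)$, and $\kappa=\inf_{t\in\mathbb R}\omega_+(t)$.

**THEOREM 2.** *Let Assumption 1 hold.*

*(a) Under Assumptions 3 and 4, we have $\kappa>0$ and*

$$\mathrm E\,\|\hat f-f\|^2+\mathrm E\,\mathrm{diam}^2\,\mathcal C_n\le n^{-\min\{\kappa,\ 2\beta/(2\beta+2\nu+1)\}+o(1)} .$$

*(b) If there is a gap and Assumptions 2 and 5 hold, then $\kappa<1$. Moreover, every sequence of honest confidence sets for $f$ has expected squared diameter at least $n^{-\kappa-o(1)}$.*

There are thus two regimes under Assumptions 1 to 5. If $2\beta/(2\beta+2\nu+1)\le\kappa$, we attain the classical minimax exponent for errors without zeros. Otherwise the gaps set the rate, and the exponent $\kappa$ is optimal.

The next result makes no assumption on the error. Put

$$r_n=\big(B^2-\|f\|_\beta^2\big)^{1/2}\Big(\frac{2\lambda}{\pi}\ln\ln n\Big)^{-\beta}.$$

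**THEOREM 3.** *Let Assumption 4 hold.*

*(a) For every error, $\mathrm E\,\|\hat f-f\|^2\le(1+o(1))r_n^2$ and $\mathrm E\,\mathrm{diam}^2\,\mathcal C_n\le(4+o(1))r_n^2$.*

*(b) If $\Psi$ has compact support and Assumption 5 also holds, every sequence of honest confidence sets for $f$ has diameter at least $(2-o(1))r_n$ with probability at least $1-2\alpha-o(1)$.*

### 3.4. Estimation of the Error Distribution

Suppose that $g$ is unknown and an independent sample of at least $n$ errors is available. In (2.1), replace $\Psi$ by the empirical CF $\hat\Psi$ of that sample, and replace $1/(\alpha n)$ by $2/(\alpha n)$.

Then $\mathrm E\,d_n(f)^2\le2/n$, so (2.2) holds for all pairs $(f,g)$. All the upper bounds remain valid. The only change in their proofs is that the variable $\zeta$ in (B.10) gains the term $2\sqrt n\|\hat\Psi-\Psi\|_\mu$, which has a bounded second moment, and a larger constant.

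## 4. THE COST OF NOT KNOWING THE TAILS

### 4.1. Evaluation of the Exponent

**PROPOSITION 2.** *Let Assumption 1 hold, with $U\neq\emptyset$ and $0<\lambda<\infty$.*

*(a) On $U$, we have $0<\omega_+\le\omega<1$.*

*(b) If $S=[-a,a]$, then $\omega_+=\omega$ on $U$.*

*(c) If $U$ is bounded, then $\omega_+<\omega$ at every point of $U$.*

*(d) Let $U=\pm(a,b)$ and $c=(a+b)/2$. On $U$, $\omega_+$ equals the harmonic measure of the periodic set $[-a,a]+2c\mathbb Z$.*

The periodic set in (d) has gaps of width $b-a$ centered at $\pm c,\pm3c,\pm5c,\dots$. An analyst who relies on nonnegativity alone is thus in the position of one who knows the tails but has also lost every odd harmonic of the gap.

**Example 3 continued.** Let $\mathrm{sn}$ be the Jacobi function whose modulus $k$ and quarter periods satisfy $\mathbf K'/\mathbf K=\lambda/c$. Put

$$s_a=\mathrm{sn}^2(\mathbf Ka/c),\qquad I(s)=\int_s^{k^{-2}}\frac{dx}{\sqrt{x(x-s_a)(k^{-2}-x)}} .$$

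Then

$$\kappa=I(1)/I(s_a). \tag{4.1}$$

For $a=1$, $b=3$, and $\lambda=2$, this gives $\kappa\approx0.54$.

### 4.2. Comparison with Methods That Use a Tail Bound

**PROPOSITION 3.** *Let Assumptions 1, 2, 4, and 5 hold. Suppose that $\mathcal F$ is restricted to densities below a known envelope $\bar f\ge2f$, with $\int e^{\lambda'|x|}\bar f<\infty$ for all $\lambda'<\lambda$. Then the two displayed bounds of Theorem 1 hold with $\omega$ in place of $\omega_+$.*

A tail bound therefore leaves the exponent unchanged in Example 2, and strictly improves it in Example 3. The improvement can be large. As $a\to0$ with $b$ and $\lambda$ fixed, (4.1) tends to zero. In contrast, $\omega$ stays above the harmonic measure of $\{|t|\ge b\}$, which is close to one when $\lambda/b$ is large. The frequencies near zero matter because they let the data vouch for the tails.

The results also bear on Example 1. For a uniform error, Hall and Meister (2007) show that the MISE cannot be $o(n^{-1/2})$ uniformly over their smoothness classes. Belomestny and Goldenshluger (2021) recover the classical rate over classes with bounded moments. Our set is honest over the entire Sobolev ball. Yet its expected squared diameter is at most $n^{-2\beta/(2\beta+3)+o(1)}$ at every interior density with an exponential moment.

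## 5. CONCLUSION

For targets with exponential tails, nonnegativity alone restores every missing frequency at a polynomial rate, and the data can certify that accuracy. Under our assumptions on the error, the optimal exponent is the ridge harmonic measure.

Some questions remain. We have not determined the factors $n^{o(1)}$. We have not shown that the confidence set is optimal in the first regime of Theorem 2. For identified densities without an exponential moment, we exclude polynomial rates under Assumption 5 but do not find the true rate. Finally, the proofs are univariate.

## APPENDIX A: Results Used in the Proofs

We use the maximum principle, the three-lines and two-constants theorems, and the standard facts on upper envelopes of subharmonic functions (Ransford, 1995). We also use the following results.

**(F1)** A sequence $V_j$ of subharmonic functions on a domain, locally uniformly bounded above, either tends to $-\infty$ locally uniformly or has a subsequence converging almost everywhere to a subharmonic $V$. Along this subsequence, $\limsup V_j(z_j)\le V(z)$ whenever $z_j\to z$ (Hörmander, 1983, Thm. 4.1.9).

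**(F2)** If $V$ is subharmonic near a closed segment and $V\le c$ on the open segment, then $V\le c$ at its endpoints (Ransford, 1995, Thm. 3.8.3).

**(F3)** Let $\varphi$ be subharmonic on an open set $\Omega\subset\mathbb C$. The equation $\bar\partial s=v$ has a solution with
$$\int_\Omega|s|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int_\Omega|v|^2e^{-\varphi}$$
whenever the right side is finite (Hörmander, 1990, Thm. 4.4.2).

**(F4)** Let $p$ be a measure of polynomial growth. Its Carleman transform is $\int_{[0,\infty)}e^{izx}dp$ for $\mathrm{Im}\,z>0$ and $-\int_{(-\infty,0)}e^{izx}dp$ for $\mathrm{Im}\,z<0$. The jump across the real line is the Fourier transform of $p$. The Carleman transform therefore extends holomorphically across any open set on which that Fourier transform vanishes (Hörmander, 1983, Thm. 3.1.12).

**(F5)** (Beurling.) If $u\in L^1$, $\phi_u$ vanishes on an interval, and $\int_1^\infty x^{-2}\ln(\int_x^\infty|u|)\,dx=-\infty$, then $u=0$ (Koosis, 1988, Ch. VII).

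**(F6)** (Paley and Wiener.) Let $Q\ge0$ be nondecreasing with $\int_1^\infty x^{-2}Q<\infty$. There are nonzero entire functions $A$ of arbitrarily small exponential type with $|A(x)|\le e^{-Q(|x|)}$ on $\mathbb R$ (Koosis, 1988, Ch. IV).

## APPENDIX B: Proofs

Throughout, $z=t+iy$, $\delta$ is small, and $L=\ln(1/\delta)$. The constants $C,c>0$ do not depend on $\delta$ or on $u\in\mathcal U(\delta)$. Every such $u$ satisfies $\|u\|_1\le2$. It also satisfies $\|\phi_u\|_{L^2(J)}\le C_J\delta$ for compact $J\subset\{\Psi\neq0\}$.

**LEMMA 1.** *Under Assumption 4, there is $K$ such that $\int_{|x|>KL}|u|\le CL\delta$ for all $u\in\mathcal U(\delta)$.*

**Proof.** For large $R$, let $j=\lfloor a_0R/(2e)\rfloor$. Let $k_R$ be the density proportional to $(\sin s/s)^{2j}$, where $s=a_0x/(2j)$. Its CF is supported in $[-a_0,a_0]$. Since $|x|>R$ implies $|s|\ge e$, we have $\int_{|x|>R}k_R\le Ce^{-cR}$.

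The function $p=k_R*1_{\{|x|>2R\}}$ takes values in $[0,1]$. It is at most $Ce^{-cR}$ for $|x|\le R$ and at least $1/2$ for $|x|>3R$. Because $|u|\le u+2f$,

$$\frac12\int_{|x|>3R}|u|\le\int pu+2P(|X|>R)+Ce^{-cR}. \tag{B.1}$$

The transform of $1-p$ is bounded by $4R$ and supported in $[-a_0,a_0]$. Hence $|\int pu|=|\int(1-p)u|\le CR\delta$. Take $R=KL/3$ with $K$ large. ∎

**Proof of Proposition 1.** (a) Let $u=f'-f$ with $g*u=0$. Then $k_R*u=0$. The argument for (B.1), with $p=k_R*1_{(2R,\infty)}$, gives

$$\int_{3R}^\infty|u|\le4P(X>R)+Ce^{-cR}.$$

Put $Q(x)=-\ln P(X>x)$. We claim that $\int_1^\infty x^{-2}\min\{Q(x),cx\}\,dx=\infty$. This is clear if $Q(x)<cx$ for all large $x$. Otherwise $Q(x_j)\ge cx_j$ along a sequence $x_j\to\infty$, and each interval $[x_j,2x_j]$ contributes at least $c/2$. By (F5), $u=0$.

(b) Let $\mathrm E|X|^r<\infty$. For large $x$ and all $R>0$, $P(X>x)\le Rf(x)+CR^{-r}$. Hence $P(X>x)\le Cf(x)^{r/(1+r)}$, and the same holds on the left. If the integral diverges, (a) applies.

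If it converges, apply (F6) to $Q(x)=\max_{|s|\le x}\ln_+(1/f(s))$. Take $t_0$ in a gap and $A$ of small type. Then $v=\mathrm{Re}(Ae^{it_0x})$ is nonzero, $|v|\le f$, and $\phi_v$ is supported in $U$. So $f+v$ is another density with $g*(f+v)=h$. ∎

From now on, put $\tilde u=u1_{\{|x|\le KL\}}$ and $F=\phi_{\tilde u}$. The function $F$ is entire, and

$$|F(z)|\le2e^{KL|y|},\qquad |F-\phi_u|\le CL\delta\ \text{ on }\mathbb R. \tag{B.2}$$

Let $\varpi(z,J)=\pi^{-1}\int_J|y|\,|s-z|^{-2}ds$. Let $S_\rho=\{z:\mathrm{dist}(t,S)\le\rho,\ |y|\le\rho\}$.

**LEMMA 2.** *Let Assumption 4 hold.*

*(a) If $J\subset\mathbb R$ is measurable, $\|F\|_{L^2(J)}\le\epsilon$, and $0<|y|\le1$, then*
$$\ln|F(z)|\le KL|y|+\varpi(z,J)\ln\epsilon+\tfrac12\ln(1/|y|)+C .$$

*(b) Let Assumption 1 hold. Given $\eta,T>0$, there is $\rho>0$ such that $|F|\le\delta^{1-\eta}$ on $S_{2\rho}\cap\{|t|\le T\}$, for all small $\delta$ and all $u\in\mathcal U(\delta)$.*

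**Proof.** (a) By (B.2), $\ln|F(z)|-KL|y|$ is at most the Poisson integral of $\ln|F|$. The complement of $J$ contributes at most $\ln2$. The Poisson kernel has $L^2$ norm at most $|y|^{-1/2}$. By Jensen's inequality, $J$ therefore contributes at most $\varpi\ln(\epsilon|y|^{-1/2}/\varpi)$.

(b) Otherwise there are $\delta_j\to0$, $u_j\in\mathcal U(\delta_j)$, and $z_j\to t\in S$ such that $V_j=L_j^{-1}\ln|F_j|$ satisfies $V_j(z_j)>-1+\eta$. By (F1), there is a limit $V$ with $V(t)\ge-1+\eta$.

For each compact interval $J\subset\{\Psi\ne0\}$, part (a) gives $V\le K|y|-\varpi(z,J)$ almost everywhere. Averaging over small discs shows that $V\le-1$ on $\{\Psi\ne0\}$. By Assumption 1 and (F2), $V\le-1$ on $S$, which is a contradiction. ∎

**LEMMA 3.** *Let Assumptions 1 and 4 hold, let $t_0\in\mathbb R$, and let $\theta<\omega_+(t_0)$. There is a neighborhood of $t_0$ on which $|\phi_u|\le\delta^\theta$ for all small $\delta$ and all $u\in\mathcal U(\delta)$.*

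**Proof.** For $t_0\in S$, use Lemma 2(b). Let $t_0\in U$, and choose $w\in\mathcal R$ with $w(t_0)>\theta$. Fix $\eta\in(0,1/4)$ and put $T=2/\sqrt\eta$.

*Step 1: A weight.* Let
$$G(z)=\mathrm{arccosh}\frac{|z-a_0|+|z+a_0|}{2a_0}$$
be the Green function of $\mathbb C\setminus[-a_0,a_0]$. It satisfies $G(z)\ge G(iy)=\mathrm{arcsinh}(|y|/a_0)$. Replace $w$ by the maximum of

$$0,\qquad w(\pm z),\qquad w(\pm\bar z),\qquad 1+\eta-K'G(z),$$

with $K'$ large. Properties (ii) and (iii) persist, and now $0\le w\le1+\eta$.

Put $m(y)=w(iy)$ for $y>0$, and $m(0)=1+\eta$. By (iii) and the three-lines theorem, $m$ is convex. It is nonincreasing and vanishes on $[\lambda,\infty)$. Near zero it equals $1+\eta-K'G(iy)$. Hence $m$ is Lipschitz, with slope at most $-(K+1)$ on some interval $(0,y_*)$, where $y_*\le1/4$.

Choose $\rho<\min\{y_*,\lambda,\eta/(2K)\}$ so that Lemma 2(b) applies and $\mathrm{dist}(t_0,S)>4\rho$. On $\Omega=\mathbb C\setminus S_\rho$, define

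$$\Phi(z)=\max_{|s|,|s'|\le\rho}w(z+s+is')+\eta(2y^2-t^2).$$

This function is subharmonic. Put

$$M(y)=m\big((|y|-\rho)_+\big)+2\eta y^2,\qquad \bar\Phi(z)=M(y)-\eta t^2 .$$

The ridge inequality gives

$$\Phi\le\bar\Phi\ \text{ on }\Omega,\qquad \Phi=\bar\Phi\ \text{ when }|t|\le\rho<|y|. \tag{B.3}$$

For $0\le\xi\le K$, let $q(\xi)=\min_{y\ge\rho}\{M(y)+\xi y\}$. By the slope condition, the minimizer $y_\xi$ lies in $[2\rho,\lambda+\rho]$. For $|x|\le KL$, put

$$W(x)=e^{Lq(|x|/L)},\qquad A=\int W|\tilde u| .$$

We have $q(\xi)\le2\eta(\lambda+1)^2+(\lambda+\rho)\xi$ and $2\rho K\le\eta$. Assumption 4 with $\lambda'=\lambda-\rho$ therefore gives

$$\int_{|x|\le KL}Wf\le Ce^{c_0\eta L},\qquad c_0=2(\lambda+1)^2+3. \tag{B.4}$$

*Step 2: A contour identity.* Define
$$\|Q\|_\Phi^2=\int|Q|^2e^{-2L\Phi}(1+|z|^2)^{-3},$$
and define $\|Q\|_{\bar\Phi}\le\|Q\|_\Phi$ in the same way. The integrals extend over the part of $\Omega$ on which $Q$ is considered. Suppose that $Q$ is holomorphic on the disc of radius $1/L$ about $z$, and that $|y|\le\lambda+\rho$. The mean value inequality gives

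$$|Q(z)|\le CL\|Q\|_{\bar\Phi}\,e^{LM(y)-\eta Lt^2/2}. \tag{B.5}$$

For $Q$ holomorphic on $\{\pm\mathrm{Im}\,z>\rho\}$ with finite norm, let

$$I_\pm Q(x)=\int_{\mathrm{Im}\,z=\pm y}Q(z)e^{-izx}dz .$$

This does not depend on $y\in[2\rho,\lambda+\rho]$. Taking $y=y_{|x|/L}$ gives

$$|I_\pm Q(x)|\le CL\|Q\|_{\bar\Phi}\,W(x),\qquad|x|\le KL. \tag{B.6}$$

If $Q$ is holomorphic on $\Omega$, Cauchy's theorem gives

$$\int(I_-Q-I_+Q)\,\tilde u=\int_{\partial S_{2\rho}}Q(z)F(-z)\,dz=O\big(L\|Q\|_\Phi\,e^{3\eta L}\big). \tag{B.7}$$

To check the last bound, note that $M\le1+2\eta$ on the contour, and that the contour has bounded length above each unit interval. Where $|t|\le T$, we have $|F(-z)|\le e^{-(1-\eta)L}$. Where $|t|>T$, we have $|F(-z)|\le2e^{\eta L}$ and $e^{-\eta Lt^2/4}\le e^{-L}$.

*Step 3: Nonnegativity bounds $A$.* For $\xi\in[0,K]$, put

$$\Gamma(z)=\exp\Big(L\Big\{M(y_\xi)+i\xi(z-iy_\xi)-\tfrac{3\eta}2(z-iy_\xi)^2\Big\}\Big).$$

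For $y\ge\rho$, strong convexity gives $M(y)\ge M(y_\xi)-\xi(y-y_\xi)+2\eta(y-y_\xi)^2$. Hence

$$|\Gamma(z)|\,e^{-L\bar\Phi(z)}\le e^{-\eta L|z-iy_\xi|^2/2},\qquad y>\rho. \tag{B.8}$$

Let $\chi$ be a smooth cutoff that equals one within distance $\rho/4$ of $iy_\xi$ and vanishes beyond distance $\rho/2$. By (B.3), $\Phi=\bar\Phi$ on its support. So (B.8) and (F3) provide $s$ on $\Omega$ with $\bar\partial s=\Gamma\bar\partial\chi$ and $\|s\|_\Phi\le Ce^{-cL}$, uniformly in $\xi$.

The function $Q=\chi\Gamma-s$ is holomorphic on $\Omega$, and $\|Q\|_\Phi\le C$. The $\bar\Phi$-norms of $Q-\Gamma$ on $\{y>\rho\}$ and of $Q$ on $\{y<-\rho\}$ are $O(e^{-cL})$. By (B.6),

$$I_+Q-I_-Q=\gamma_\xi+O(Le^{-cL}W),$$

where $\gamma_\xi=I_+\Gamma$ is the positive function

$$\gamma_\xi(x)=\Big(\frac{2\pi}{3\eta L}\Big)^{1/2}\exp\Big\{LM(y_\xi)+y_\xi x-\frac{(x-L\xi)^2}{6\eta L}\Big\}.$$

By (B.6) and (B.8), $\gamma_\xi\le CLW$ on $|x|\le KL$. Using $|u|\le u+2f$, (B.4), and (B.7), we obtain

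$$\int\gamma_\xi|\tilde u|\le\int\gamma_\xi\tilde u+2\int_{|x|\le KL}\gamma_\xi f\le CL\big(e^{c_0\eta L}+e^{-cL}A\big).$$

By the definition of $q$, $\gamma_\xi(x)\ge cL^{-1/2}W(x)$ when $0\le x\le KL$ and $|x-L\xi|\le1$. Sum over $L\xi=0,1,\dots,\lfloor KL\rfloor$, and repeat the argument for $u(-x)$. This yields $A\le CL^{5/2}(e^{c_0\eta L}+e^{-cL}A)$. Since $A$ is finite, for small $\delta$ we conclude that

$$A\le CL^{5/2}e^{c_0\eta L}. \tag{B.9}$$

*Step 4: Evaluation in the gap.* Let $t_1$ be real with $|t_1-t_0|\le\rho/8$, and now center the cutoff $\chi$ at $t_0$. On its support, $\Phi\ge\theta_1:=w(t_0)-\eta(|t_0|+1)^2$.

Solve $\bar\partial s=\bar\partial\chi$ by (F3), with $\varphi=2L\Phi+2\ln|z-t_1|$. The singularity of the weight forces $s(t_1)=0$. So $Q=\chi-s$ is holomorphic on $\Omega$, with $Q(t_1)=1$ and $\|Q\|_\Phi\le Ce^{-\theta_1L}$.

Apply Step 2 to $Q(z)/(z-t_1)$. On all the contours, $|z-t_1|\ge\rho$, so the bounds persist. The identity (B.7) acquires the residue term $2\pi iF(-t_1)$. With (B.6) and (B.9), this gives

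$$|F(t_1)|=|F(-t_1)|\le CLe^{-\theta_1L}(A+e^{3\eta L})\le CL^{7/2}\delta^{\theta_1-c_0\eta}.$$

For small $\eta$, $\theta_1-c_0\eta>\theta$. The lemma now follows from (B.2). ∎

**LEMMA 4.** *Let Assumptions 1 and 5 hold, let $t_0\in U$, and let $\theta>\omega_+(t_0)$. Put $b(x)=(1+x^2)^{-j-1}$, where $j$ is any sufficiently large integer. For small $\delta$ there is $f_\delta\in\mathcal F$ with*

$$|\phi_{f_\delta}(t_0)-\phi_f(t_0)|\ge\delta^\theta,\qquad |g*f_\delta-h|\le C\delta L^{-1}(h+g*b).$$

*If $\mathcal F=\mathcal D_\beta$, then also $\|f_\delta-f\|\ge\delta^\theta$.*

**Proof.** The maximum principle gives $\omega_+(t_0)<1$. Choose $\theta'$ with $\omega_+(t_0)<\theta'<\min\{\theta,1\}$, and take $j$ with $\theta'+1/(4j)<\theta$. Put

$$\underline f(x)=\min_{|s|\le1}f(x+s),\qquad W=(\underline f+\delta)\,b .$$

Let $\mathcal V$ be the space of real Schwartz functions whose transforms have compact support in $U$. All moments of such a function vanish. Define

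$$\Lambda v=\int v(x)\cos(t_0x)\,dx,\qquad \sigma=\sup\{|\Lambda v|:v\in\mathcal V,\ v\ge-W\}.$$

Then $0<\sigma\le2\int W$. We first prove that $\sigma>\delta^{\theta'}$ for small $\delta$.

*Step 1: Duality.* On the continuous functions $v$ such that $v/W$ vanishes at infinity, $N(v)=\sup(v_+/W)$ is sublinear. On $\mathcal V$ we have $\Lambda\le\sigma N$. The Hahn–Banach theorem extends $\Lambda$ under this bound, and the extension is a positive functional. Hence there is a nonnegative measure $p$ with

$$\int W\,dp\le\sigma,\qquad \int v\,dp=\Lambda v\quad(v\in\mathcal V).$$

Thus the Fourier transform of $p-\cos(t_0x)\,dx$ vanishes on $U$. Let $P$ be the Carleman transform of $p$. That of the cosine is $iz/(z^2-t_0^2)$. By (F4), the function

$$P_1(z)=(z^2-t_0^2)P(z)/\sigma$$

is holomorphic on $\mathbb C\setminus S$, and $P_1(t_0)=it_0/\sigma$.

*Step 2: A member of $\mathcal R$.* Since $p\ge0$,

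$$|P(t+iy)|\le|P(iy)|\le\sigma\sup_x\frac{e^{-|yx|}}{W(x)}.$$

The supremum is at most $C\delta^{-1}(1+|y|^{-2j-2})$. For $|y|>\lambda$, Assumption 5 bounds it independently of $\delta$.

Consider a small circle of radius $r$ centered at $s\in U$. On it, $|r^2-(z-s)^2|=2r|y|$. The maximum principle applied to $(r^2-(z-s)^2)^{2j+2}P_1$ shows that $|P_1|\le C/\delta$ near $s$. Hence $|P_1|\le C/\delta$ on each compact subset of $\mathbb C\setminus S$.

Suppose that $\sigma\le\delta^{\theta'}$ along a sequence $\delta\to0$. By (F1), the functions $L^{-1}\ln|P_1|$ have a subharmonic limit $w$ with $w(t_0)\ge\theta'$. This limit satisfies (i), (ii), and (iii) almost everywhere, where (iii) uses the last assertion of (F1) at $iy$. Averaging over small discs and upper semicontinuity extend these inequalities to every point. So $w\in\mathcal R$, which contradicts $\theta'>\omega_+(t_0)$.

*Step 3: The density.* Take $v\in\mathcal V$ with $v\ge-W$ and $|\Lambda v|\ge\delta^{\theta'}$. Let $v_1=v*k_0$, where $k_0$ is a fixed smooth density supported in $[-1,1]$ whose CF is nonzero at $t_0$. Then

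$$v_1\ge-f-C_1\delta b,\qquad \|v_1\|_\beta\le\|v\|_1\|k_0\|_\beta\le C,\qquad|\phi_{v_1}(t_0)|\ge c\delta^{\theta'}.$$

Also $v_1\ge-Cb$ and $\int x^{2j}v_1=0$, so $\int x^{2j}|v_1|\le C$. Therefore

$$|\phi_{v_1}(t_0)|\le\sqrt{2R}\,\|v_1\|+CR^{-2j}.$$

The choice $R=\delta^{-1/(2j)}$ gives $\|v_1\|\ge c\delta^{\theta'+1/(4j)}$.

Let $\tau=C_1\delta L^{-1}\int b$, and put

$$f_\delta=(1-\tau)(f+v_1/L)+C_1\delta L^{-1}b .$$

This is a density. If $\|f\|_\beta<B$, it belongs to $\mathcal D_\beta$ for small $\delta$. Since $g*v_1=0$, it has all the stated properties. ∎

**Proof of Theorem 1.** (a) Put

$$\zeta=1+\alpha^{-1/2}+2\sqrt n\,d_n(f). \tag{B.10}$$

Then $\zeta\ge1$ and $\mathrm E\,\zeta^2\le C$. For $f'\in\mathcal C_n\cup\{\hat f\}$, the triangle inequality gives $(f'-f)/\zeta\in\mathcal U(n^{-1/2})$. Lemma 3 yields $|\phi_{f'}(t)-\phi_f(t)|\le\zeta n^{-\theta/2}$ for each $\theta<\omega_+(t)$ and large $n$.

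(b) Apply Lemma 4 with $\delta=n^{-1/2}$ and $2j+2\ge k$. By Assumptions 2 and 5,

$$g*b(y)\le C(1+|y|)^{-k}\le Ch(y).$$

The $\chi^2$ divergence between $g*f_\delta$ and $h$ is thus $O(\delta^2/L^2)=o(1/n)$. Hence the total variation distance between the two sample laws tends to zero.

Under $f$, an honest set therefore contains both $\phi_f(t)$ and $\phi_{f_\delta}(t)$ with probability at least $1-2\alpha-o(1)$. Let $\theta\downarrow\omega_+(t)$.

Without Assumption 2, take $\delta=1/n$ and use $\|g*f_\delta-h\|_1=o(1/n)$. ∎

**Proof of Corollary 1.** Lemmas 2 and 3 never use the fact that $\Psi$ vanishes outside $S$. They therefore hold for every error with $S$ replaced by $[-a_0,a_0]$. The corresponding exponent is positive by Proposition 2. It is also at least $1-G(t)/G(i\lambda)$, because $1-G/G(i\lambda)$ belongs to $\mathcal R$. This bound tends to one as $\lambda\to\infty$. ∎

**Proof of Theorem 2.** (a) Assumption 3 implies that $U$ is bounded. The proof of Proposition 2 shows that $\omega_+$ dominates the harmonic measure of $[-a_0,a_0]$. Hence $\kappa>0$.

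By (B.10), it suffices to bound $\|u\|$ for $u\in\mathcal U(\delta)$ with $\|u\|_\beta\le2B$ and $\delta=n^{-1/2}$. Lemma 3 and compactness give $|\phi_u|\le\delta^{\kappa-o(1)}$ on $[-T_0,T_0]$.

Fix $\eta>0$. For $|s|\ge T_0$, let

$$J_s=\{t\in[s-1,s+1]:|\Psi(t)|\ge c|t|^{-\nu}\},\qquad\epsilon_s=\|F\|_{L^2(J_s)}+\delta .$$

With $\theta$ as in Assumption 3, on the circle $|z-s|=r\le1/2$ we have

$$1-\varpi(z,J_s)\le Cr+\min\{1,\theta/|y|\}.$$

Choose $r\le\eta/K$, and then $\theta$, so that the mean of $1-\varpi$ on this circle is at most $\eta$. Averaging Lemma 2(a) over the circle and using $\epsilon_s\ge\delta$ gives $|F(s)|\le C\delta^{-2\eta}\epsilon_s$.

By (B.2) and the form of $\mu$, for $T_0\le N\le n$,

$$\int_{T_0\le|s|\le N}|\phi_u|^2\le C\delta^{-4\eta}\Big(NL^2\delta^2+N^{2\nu}\int_{|t|\le N+1}|\Psi\phi_u|^2\Big)\le C\delta^{2-4\eta}L^2N^{2\nu+1}.$$

The frequencies above $N$ contribute $O(N^{-2\beta})$. Take $N=n^{1/(2\beta+2\nu+1)}$ and let $\eta\to0$.

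(b) Repeat the proof of Theorem 1(b), using the last assertion of Lemma 4 at points $t_0\in U$ where $\omega_+(t_0)$ approaches $\kappa$. ∎

**Proof of Theorem 3.** (a) Outside an event of probability $O(n^{-1/2})$, we have $\zeta\le n^{1/4}$. That event is negligible because $\mathcal D_\beta$ is bounded in $L^2$. We may thus assume that $u=f'-f\in\mathcal U(\delta)$ with $\delta=n^{-1/4}$. Fix $0<\lambda_1<\lambda_2<\lambda_3<\lambda$.

Lemma 2(b), with $[-a_0,a_0]$ in place of $S$, gives $|F|\le\delta^{1/2}$ on a disc $|z|\le\rho$. By Cauchy's inequalities, $|\int x^j\tilde u|\le j!\,\rho^{-j}\delta^{1/2}$. Let

$$p(x)=\sum_{j\le J}\frac{(\lambda_3x)^{2j}}{(2j)!},\qquad J=\lfloor cL\rfloor .$$

For small $c$, $|\int p\tilde u|\le1$. Hence

$$\int p|\tilde u|\le1+2\,\mathrm E\cosh(\lambda_3X)\le C .$$

For $\lambda_3|x|\le J/2$, the terms of $\cosh(\lambda_3x)$ omitted from $p$ sum to at most $\sum_{j>J}(e/4)^{2j}\le1/2$. It follows that $p(x)\ge\frac14\exp\min\{\lambda_3|x|,J/2\}$ for all $x$.

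Let $u_2$ be the restriction of $\tilde u$ to $\lambda_3|x|\le J/2$. Then $\|u-u_2\|_1\le C\delta^c$ for some $c>0$. Moreover, $|\phi_{u_2}|\le C$ on the strip $|y|\le\lambda_3$, and $|\phi_{u_2}|\le C\delta^c$ on $[-\rho,\rho]$.

The harmonic measure of $[-\rho,\rho]$ in this strip is at least $ce^{-\pi|t|/(2\lambda_2)}$ at real $t$. To see this, compare it with $ce^{-\pi t/(2\lambda_2)}\cos(\pi y/(2\lambda_2))$ on $\{t>2\rho,\ |y|<\lambda_2\}$. With $N=(2\lambda_1/\pi)\ln L$, the two-constants theorem now gives

$$\sup_{|t|\le N}|\phi_u(t)|\le C\exp(-cL^{1-\lambda_1/\lambda_2}).$$

This is smaller than every power of $1/N$. The frequencies $|t|\le N$ therefore account for $\|f\|_\beta^2-o(1)$ of $\|f'\|_\beta^2$. The remaining frequencies contribute at most $B^2-\|f\|_\beta^2+o(1)$ to $\|u\|_\beta^2$. So

$$\|u\|^2\le(B^2-\|f\|_\beta^2+o(1))N^{-2\beta}.$$

Let $\lambda_1\uparrow\lambda$.

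(b) Fix $\lambda<\lambda_1<\lambda_2$, and define $\psi$ by

$$\phi_\psi(t)=\exp\{-t^2-e^{-\pi t/(2\lambda_1)}\}.$$

On $|y|\le\lambda_1$ we have $|\phi_\psi(z)|\le Ce^{-t^2}$. Hence $|\psi(x)|\le Ce^{-\lambda_1|x|}\le Cf(x)$. Put

$$N=(2\lambda_2/\pi)\ln\ln n,\qquad v=DN^{-\beta}\,\mathrm{Re}(e^{-iNx}\psi),$$

where $D^2\|\psi\|^2/2<B^2-\|f\|_\beta^2$.

On any fixed compact set, $\phi_v$ and its first two derivatives are $O(\exp\{-c(\ln n)^{\lambda_2/\lambda_1}\})$. Multiplying $\phi_v$ by a smooth cutoff equal to one on $S$ shows that $\|g*v\|_1+|\int v|=o(1/n)$. Moreover,

$$\|f\pm v\|_\beta^2\to\|f\|_\beta^2+D^2\|\psi\|^2/2,\qquad N^{2\beta}\|v\|^2\to D^2\|\psi\|^2/2 .$$

So $f_\pm=f\pm(v-f\int v)$ belong to $\mathcal D_\beta$ for large $n$. Their sample laws approach that of $f$ in total variation. Under $f$, an honest set contains both with probability at least $1-2\alpha-o(1)$. Let $\lambda_2\downarrow\lambda$ and let $D$ increase to its bound. ∎

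**Proof of Proposition 2.** Let $H$ be the harmonic measure in the strip of $S'=[-a,a]$, or of $S'=[-a,a]+2c\mathbb Z$ with $a<c$. Extend $H$ by zero outside the strip. We first show that $H$ satisfies (iii).

Fix $s>0$, with $s\le c$ in the periodic case. Consider $H(z)-H(s-\bar z)$ on the part of the strip where $t<s/2$, or where $s/2-c<t<s/2$ in the periodic case. In this region, $s-S'$ is contained in $S'$. The difference is thus harmonic off $S'$, nonnegative on $S'$, and zero on the rest of the boundary. It is therefore nonnegative, and $H(iy)\ge H(s+iy)$. Consequently, $H\in\mathcal R$ whenever $S'\subset S$.

(a), (b) By (F2), a member of $\mathcal R$ is at most zero on $|y|=\lambda$. The maximum principle gives $\omega_+\le\omega<1$ on $U$. The choice $S'=[-a_0,a_0]$ gives $\omega_+>0$. In case (b), take $S'=S$.

(c) The upper semicontinuous regularization of $\omega_+$ is subharmonic and equals $\omega_+$ almost everywhere. As in Step 2 of Lemma 4, it belongs to $\mathcal R$. Hence $\omega_+$ itself belongs to $\mathcal R$.

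If $\omega_+=\omega$ at a point of $U$, the strong maximum principle gives equality throughout the strip. Then $\omega$ satisfies (iii). But for $0<y<\lambda$ and bounded nonempty $U$,

$$\omega(iy)<1-y/\lambda=\lim_{t\to\infty}\omega(t+iy),$$

which contradicts (iii).

(d) The periodic set lies in $S$ and coincides with $S$ on $[-2c,2c]$. So $H\le\omega_+$.

Conversely, let $w\in\mathcal R$, and consider $w-H$ on the connected set $\{|t|<2c,\ |y|<\lambda\}\setminus S$. Its upper limit is at most zero on $S$ and on $|y|=\lambda$. On the vertical sides, (iii) and periodicity give

$$(w-H)(\pm2c+iy)\le(w-H)(iy).$$

A positive supremum would therefore be attained at an interior point, which is impossible. Hence $w\le H$ on this set.

To obtain (4.1), restrict $H$ to the rectangle $[0,c]\times[0,\lambda]$. It equals one on $[0,a]$ and zero on the top side. By symmetry, its normal derivative vanishes on the rest of the boundary. The map $z\mapsto\mathrm{sn}^2(\mathbf Kz/c)$ sends the rectangle to the upper half-plane, and sends $0,a,c,c+i\lambda,i\lambda$ to $0,s_a,1,k^{-2},\infty$. The Schwarz–Christoffel integral $I$ maps the half-plane to a rectangle in which $H$ is affine. Thus

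$$H(t)=I\big(\mathrm{sn}^2(\mathbf Kt/c)\big)/I(s_a),\qquad a\le t\le c.$$

Since $H$ is symmetric about $c$, its minimum on the gap is at $t=c$. ∎

**Proof of Proposition 3.** For the upper bound, $|u|\le\bar f$, so $F$ is bounded uniformly in $\delta$ on each strip $|y|\le\lambda'<\lambda$. Every limit $V$ in the proof of Lemma 2(b) then satisfies $V\le0$ on $|y|<\lambda$ and $V\le-1$ on $S$. Hence $V\le-\omega$ in the strip. By (F1), $|\phi_u(t)|\le\delta^{\omega(t)-o(1)}$, and (B.10) completes the argument.

For the lower bound, repeat Steps 1 and 2 of Lemma 4 with the constraint $|v|\le W$ and with $N(v)=\sup(|v|/W)$. The measure $p$ is now signed, with $\int W\,d|p|\le\sigma$. The limit $w$ satisfies (i) and (ii), so $w\le\omega$ in the strip. For $\omega(t_0)<\theta'<1$, we obtain $v\in\mathcal V$ with $|v|\le W$ and $|\Lambda v|\ge\delta^{\theta'}$.

Write $v=v'+v''$ with $|v'|\le\underline f$ and $|v''|\le\delta b$. Let $f_\delta$ be the density proportional to $f+L^{-1}v'*k_0$. Its normalizing constant is $1+O(\delta/L)$, and for small $\delta$ it lies in $\mathcal F$ and below $2f$. Since $g*v'=-g*v''$, Assumption 2 gives $|g*f_\delta-h|\le C\delta h/L$. Also $|\phi_{f_\delta}(t_0)-\phi_f(t_0)|\ge c\delta^{\theta'}/L$. The conclusion follows as in Theorem 1(b). ∎
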